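\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{The echo state property can cost arbitrarily many neurons}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every fading memory filter can be uniformly approximated by recurrent networks that have the echo state property. This note shows that the property can nevertheless be arbitrarily expensive. For every $n$, there are fading memory filters that a $\tanh$ network with nine neurons reproduces to any prescribed accuracy, for all inputs and from almost every initial state, and for which every $n$-dimensional continuous system with the echo state property is essentially no better than the zero output. For a single filter, the size needed can be polynomial in the inverse accuracy without the property and larger than any prescribed function with it. For general state-space systems, the worst-case cost is a factor of the order of the washout time.
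\end{abstract}

\section{The problem}

\paragraph{Main goal.}
Gonon and Ortega \cite{GO} proved that any fading memory filter can be approximated by echo state networks (ESNs) that have the echo state property (ESP). This note asks how many neurons that guarantee costs. We prove in Section \ref{sec:result} that the cost cannot be bounded by any function of the size of a network that does the same job without the ESP. Section \ref{sec:extent} draws the consequences for approximation rates and identifies the parameter that does control the cost.

\paragraph{Context and motivation.}
The ESP \cite{Jaeger} requires the state of a network to be determined by the input history. It is the basic design principle of reservoir computing, and it looks harmless when the target has fading memory \cite{BC}, since a filter that forgets should have no use for a state that does not. The qualitative theory supports this view. The universal networks of \cite{RC7} may have several solutions for one input, but all of them stay close to the target. In \cite{GO} the solution is made unique by a nilpotent connectivity matrix with one block of neurons per time lag. Other work has given approximation bounds for randomly generated networks \cite{GGO,LY}, universality for severely constrained stable reservoirs \cite{LFT}, and a systematic comparison of the notions of forgetting \cite{OR}.

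It is also known that one can compute without the ESP. Multistable networks are studied in \cite{CALP}, and fading memory of the reservoir is shown in \cite{SAAA} to be unnecessary for universality. The work closest to ours is that of Kubota, Imai, Tsunegi, and Nakajima \cite{KITN}, who propose that only the output be required to forget the initial state and who obtain such outputs from oscillatory and chaotic reservoirs. These papers show that the ESP can be dispensed with. To our knowledge, no fading memory task was known for which giving it up saves an unbounded number of state variables.

{\it Our main theorem shows that nine $\tanh$ neurons without the echo state property can perform a fading memory task that is out of reach of all systems of any prescribed dimension that have it, whatever their continuous state map and their readout.} The lower bound also applies to networks that, like those of \cite{RC7}, are only required to be accurate along all their solutions. For ESNs, the gap is therefore already present between working from \emph{every} initial state and working from \emph{almost every} initial state.

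The proof combines several classical ideas. The small network contains a ring attractor \cite{BBS}, implemented with difference quotients of the activation function \cite{Pinkus}. Its output measures a winding rate, which, as for rotation numbers of driven circle maps \cite{Herman}, hardly depends on the initial phase. For the lower bound we use the Borsuk--Ulam theorem, as in the theory of continuous widths \cite{DHM}. The usual width argument cannot detect the ESP, because it applies equally well to a system started at a fixed state. We apply the theorem to \emph{periodic solutions} and then splice two of them, in the manner of the cycle-gluing arguments of distributed computing \cite{GS}.

\section{The result}
\label{sec:result}

Inputs take values in $Z:=[-1,1]^d$, outputs are scalar, and $K:=Z^{\mathbb{Z}_-}$ carries the product topology. As in \cite{GO}, a causal and time-invariant filter $U$ is identified with its functional $H_U(\bz):=U(\bz)_0$. It has \emph{fading memory} when $H_U:K\to\R$ is continuous, and $\vertiii{U}_\infty=\sup_K|H_U|$.

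A \emph{system of dimension $N$} is a triple $\Sigma=(X,F,h)$, where $X\subset\R^N$ is nonempty and compact and $F:X\times Z\to X$ and $h:X\to\R$ are continuous. It evolves by
\begin{equation}
\label{eq:system}
\bx_t=F(\bx_{t-1},z_t),\qquad y_t=h(\bx_t).
\end{equation}
An \emph{ESN with $N$ neurons} is the case $X=[-1,1]^N$, $F(\bx,z)=\tanh(A\bx+Cz+\boldsymbol{\zeta})$, $h(\bx)=W\bx$, with $\tanh$ applied componentwise. A \emph{solution} for $\bz\in K$ is a sequence in $X^{\mathbb{Z}_-}$ that satisfies the state equation, and $\Sigma$ has the \emph{ESP} when each $\bz\in K$ has exactly one solution. In that case the solution depends continuously on $\bz$, because the solution map has a closed graph and a compact codomain. Hence $\Sigma$ defines a fading memory filter $U_\Sigma$.

For a finite word $w=(w_1,\ldots,w_\ell)\in Z^\ell$ we write $F_w:=F(\cdot,w_\ell)\circ\cdots\circ F(\cdot,w_1)$. Juxtaposition denotes concatenation, and $w^\infty:=\cdots www\in K$. We compare a system with a filter $U$ through the errors
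\begin{align*}
E(\Sigma,U)&:=\sup\left\{|h(\bx_0)-H_U(\bz)| \;:\; \bz\in K,\ (\bx_t)_{t\le0}\text{ a solution for }\bz\right\},\\
e_t(\bx)&:=\sup_{\bz\in K}\left|h\big(F_{(z_{-t+1},\ldots,z_0)}(\bx)\big)-H_U(\bz)\right|,\qquad \bx\in X,\ t\ge1.
\end{align*}
We say that $\Sigma$ \emph{tracks $U$ within $\epsilon$ from $\bx$} if there is a \emph{washout time} $T$ such that $e_t(\bx)\le\epsilon$ for all $t\ge T$. This is how reservoirs are used: the state is initialized, a transient is discarded, and the output has to be accurate from then on, whatever the input. A system with the ESP forgets its initial state uniformly \cite{Jaeger}, so for such a system the two criteria agree: $e_t(\bx)\to E(\Sigma,U)=\vertiii{U-U_\Sigma}_\infty$ for every $\bx$.

\begin{theorem}[Unbounded cost of the echo state property]
\label{thm:main}
Let $d=1$. For every $n\ge1$ there is $\epsilon_0(n)>0$ such that, for every $0<\epsilon\le\epsilon_0(n)$, there is a fading memory filter $U$ with $\vertiii{U}_\infty\le1$ and the following properties.
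\begin{enumerate}
\item[{\rm(i)}] An ESN with nine neurons tracks $U$ within $\epsilon$ from every initial state outside a linear subspace of codimension two.
\item[{\rm(ii)}] Every system $\Sigma$ of dimension at most $n$ that has the ESP satisfies
\[
\vertiii{U-U_\Sigma}_\infty\ge1-\epsilon .
\]
Every system $\Sigma$ of dimension at most $n$ with a convex state space satisfies $E(\Sigma,U)\ge1-\epsilon$ and has a state $\bx$ with $\limsup_{t}e_t(\bx)\ge1-\epsilon$.
\item[{\rm(iii)}] $U$ is the filter of an ESN with a nilpotent connectivity matrix, the ESP, and at most $\epsilon^{-5}$ neurons.
\end{enumerate}
\end{theorem}

The zero output has error at most $1$, so the failure in (ii) is essentially total. The second half of (ii) shows that, for $n\ge9$, the exceptional set in (i) cannot be removed. Part (iii) says that the target is itself a network of the kind built in \cite{GO}. We need two lemmas, valid for any $d$. The first is a variant of the construction in that paper.

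\begin{lemma}[Unrolling]
\label{lem:unroll}
Let $(X,F,h)$ have dimension $N$, and let $\bx^*\in X$ and $T\ge1$. Then $\bz\mapsto h(F_{(z_{-T+1},\ldots,z_0)}(\bx^*))$ is the functional of a system of dimension $NT$ that has the ESP and forgets its initial state after $T$ steps. If the original system is an ESN, the new one is an ESN with a nilpotent connectivity matrix.
\end{lemma}

\noindent{\bf Proof.\ }
On $X^T$ set $\bx^{(1)}_t=F(\bx^*,z_t)$ and $\bx^{(j)}_t=F(\bx^{(j-1)}_{t-1},z_t)$ for $2\le j\le T$, with output $h(\bx_t^{(T)})$. These equations force $\bx_t^{(j)}=F_{(z_{t-j+1},\ldots,z_t)}(\bx^*)$. For an ESN, $A\bx^*$ is absorbed in the bias of the first block, and the new connectivity matrix is block subdiagonal.\quad$\blacksquare$

\medskip

We realize the $n$-sphere as $\mathbb{S}^n:=\{\xi=(\xi_0,\ldots,\xi_n):\max_j|\xi_j|=1\}$. Radial projection identifies it with the round sphere and commutes with $\xi\mapsto-\xi$.

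\begin{lemma}[Splicing periodic solutions]
\label{lem:splice}
Let $u:\mathbb{S}^n\to Z^m$ be continuous, let $\delta>0$, and suppose that
\begin{equation}
\label{eq:gap}
H_U\big(u(\xi)^\infty\big)\le-\delta\quad\text{and}\quad H_U\big((u(\xi)u(-\xi))^\infty\big)\ge\delta\qquad\text{for all }\xi\in\mathbb{S}^n.
\end{equation}
Let $\Sigma$ be a system of dimension at most $n$ that has the ESP or a convex state space. Then $E(\Sigma,U)\ge\delta$, and $\limsup_te_t(\bx)\ge\delta$ for some $\bx\in X$.
\end{lemma}

\noindent{\bf Proof.\ }
We may assume that $X\subset\R^n$. Put $G_\xi:=F_{u(\xi)}$. It suffices to find $\xi$ and $\bx\in X$ with
\begin{equation}
\label{eq:common}
G_\xi(\bx)=\bx=G_{-\xi}(\bx).
\end{equation}
Indeed, both inputs in \eqref{eq:gap} then have a periodic solution whose value at time zero is $\bx$, and $h(\bx)$ is at distance at least $\delta$ from one of the two target values. This gives $E(\Sigma,U)\ge\delta$, and also $e_t(\bx)\ge\delta$ whenever $2m$ divides $t$.

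Suppose that $\Sigma$ has the ESP, and let $\phi(\xi)$ be the value at time zero of the solution for $u(\xi)^\infty$. By uniqueness that solution is $m$-periodic, so $G_\xi(\phi(\xi))=\phi(\xi)$. The map $\phi:\mathbb{S}^n\to\R^n$ is continuous, and the Borsuk--Ulam theorem provides $\xi$ with $\phi(\xi)=\phi(-\xi)$. This proves \eqref{eq:common}.

Suppose now that $X$ is convex. Extend $G_\xi$ to $\R^n$ by first projecting onto $X$, and let $B$ be a closed ball centered at the origin that contains $X$ in its interior. For $s\in[0,1]$ and $(\xi,\bx)\in\mathbb{S}^n\times B$ define
\[
\Psi_s(\xi,\bx):=\Big(\bx-\tfrac s2\big(G_\xi(\bx)+G_{-\xi}(\bx)\big),\ \ s\big(G_\xi(\bx)-G_{-\xi}(\bx)\big)+(1-s)(\xi_1,\ldots,\xi_n)\Big).
\]
The first component is even in $\xi$ and the second is odd. Thus $\Psi_s$ is a homotopy of sections of a vector bundle of rank $2n$ over the compact $2n$-manifold $\mathbb{RP}^n\times B$. None of these sections vanishes on the boundary, where the first component is nonzero. The mod $2$ intersection number with the zero section is therefore independent of $s$. The section $\Psi_0$ has exactly one zero, $(\pm(1,0,\ldots,0),\mathbf{0})$, and that zero is transversal. Hence $\Psi_1$ has a zero, which satisfies \eqref{eq:common} and has $\bx\in X$.\quad$\blacksquare$

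\medskip

\noindent{\bf Proof of Theorem \ref{thm:main}.\ }
The network will drive a point around a circle. An input value $z$ acts as a brake at the places where the abscissa of the point is close to $z$. The point gets stuck when the recent inputs concentrate too much near one value, and the output reports whether it is still turning.

\paragraph{Step 1: the test inputs.}
Let $m:=3(n+1)$, $\rho:=1/(2n+2)$, and $\beta:=4m/7>1$, and fix $R>0$ with $m\sech^2(R\rho/2)\le1/8$. Define a speed function, and its average over a word $w$ of length $\ell$, by
\[
v(s,z):=1-\beta\sech^2\big(R(s-z)\big),\qquad \overline v_w(s):=\frac1\ell\sum_{k=1}^\ell v(s,w_k).
\]
Put $a_j:=-1+(4j+2)\rho$. For $\xi\in\mathbb{S}^n$, let $u(\xi)\in[-1,1]^m$ be the concatenation of the groups
\[
(a_j-\rho,\ a_j+\rho\xi_j,\ a_j+\rho),\qquad j=0,\ldots,n.
\]
We claim that, for every $\xi\in\mathbb{S}^n$,
\begin{equation}
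\label{eq:speeds}
\min_{|s|\le1}\overline v_{u(\xi)}(s)\le-\frac17,\qquad \min_{|s|\le1}\overline v_{u(\xi)u(-\xi)}(s)\ge\frac1{14}.
\end{equation}
Some $\xi_j$ equals $\pm1$, so some letter $s$ occurs twice in $u(\xi)$, and $\overline v_{u(\xi)}(s)\le1-8/7$. For the second inequality, the letters of $u(\xi)u(-\xi)$ with index $j$ are $a_j\pm\rho$, twice each, and $a_j\pm\rho\xi_j$, once each. Letters with different indices are at least $2\rho$ apart. An open interval of length $\rho$ that contains $a_j+\rho$ or $a_j-\rho$ lies strictly on one side of $a_j$. Consequently at most three letters, counted with multiplicity, are at distance less than $\rho/2$ from any given $s$, and
\[
\overline v_{u(\xi)u(-\xi)}(s)\ge1-\tfrac27\big(3+2m\sech^2(R\rho/2)\big)\ge\tfrac1{14}.
\]

\paragraph{Step 2: the network.}
Let $\eta>0$ be small and $\lambda:=1-\eta^4$. From now on, the constants implicit in $O(\cdot)$ and the smallness required of $\eta$ depend only on $n$. We identify $\R^2$ with $\mathbb{C}$ and write $\langle a,b\rangle:=\re(a\overline b)$ and $\omega_j:=e^{2\pi ij/3}$. For $\bx=(x^1,\ldots,x^9)\in\R^9$ set
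\begin{align*}
p(\bx)&:=\Big(1+\frac{\eta^2}4+i\eta^3\Big)\frac2{3\eta}\sum_{j=1}^3\omega_jx^j-i\beta\eta^2\big((x^5-x^4)+i(x^6-x^4)\big),\\
g(\bx)&:=1-\beta\eta^{-1}(x^7-x^4).
\end{align*}
The map $p:\R^9\to\mathbb{C}$ is real linear and onto. Its kernel will be the exceptional subspace. With $p_t:=p(\bx_t)$, $g_t:=g(\bx_t)$, and $b_t:=R(\re p_{t-1}-z_t)$, the network is
\begin{equation}
\label{eq:network}
\begin{aligned}
x^j_t&=\tanh\big(\eta\langle\omega_j,p_{t-1}\rangle\big),\quad j=1,2,3, & x^4_t&=\tanh b_t,\\
x^5_t&=\tanh(b_t+\eta\re p_{t-1}), & x^6_t&=\tanh(b_t+\eta\im p_{t-1}),\\
x^7_t&=\tanh(b_t+\eta), & x^8_t&=\tanh(\lambda x^8_{t-1}+\eta^7g_{t-1}),\\
x^9_t&=\tanh\big(\log(1/\eta)\,(30\eta^{-3}x^8_{t-1}-1)\big),\qquad & y_t&=x^9_t.
\end{aligned}
\end{equation}
Every argument of $\tanh$ is affine in $(\bx_{t-1},z_t)$, so this is an ESN with nine neurons.

The variable $p_t$ obeys the closed equation $p_t=\Phi(p_{t-1},z_t)$, where, with $b:=R(\re p-z)$,
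\begin{gather*}
\Phi(p,z):=\Big(1+\frac{\eta^2}4+i\eta^3\Big)P(p)-i\beta\eta^3Q(p,z),\qquad P(p):=\frac2{3\eta}\sum_{j=1}^3\omega_j\tanh\big(\eta\langle\omega_j,p\rangle\big),\\
Q(p,z):=\frac{\tanh(b+\eta\re p)-\tanh b}{\eta}+i\,\frac{\tanh(b+\eta\im p)-\tanh b}{\eta}.
\end{gather*}
Substituting $\langle\omega_j,p\rangle=(\overline\omega_jp+\omega_j\overline p)/2$ gives
\begin{equation}
\label{eq:frame}
\sum_{j=1}^3\omega_j\langle\omega_j,p\rangle=\frac32p,\qquad\sum_{j=1}^3\omega_j\langle\omega_j,p\rangle^3=\frac98|p|^2p.
\end{equation}
For $|p|\le2$ we thus have $P(p)=p-\frac{\eta^2}4|p|^2p+O(\eta^4)$ and $Q(p,z)=p\sech^2b+O(\eta)$, whence
\begin{equation}
\label{eq:normal}
\Phi(p,z)=p\Big(1+\frac{\eta^2}4(1-|p|^2)+i\eta^3v(\re p,z)\Big)+O(\eta^4),\qquad|p|\le2.
\end{equation}
Since $\Phi$ extends to a smooth function of $(\eta,p,z)$ across $\eta=0$, the first derivatives in $p$ of this Taylor remainder are also $O(\eta^4)$. The remainder vanishes at $p=0$, so it is in fact $O(\eta^4|p|)$.

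\paragraph{Step 3: the attracting ring.}
Let $\mathcal{A}:=\{p\in\mathbb{C}:\big||p|-1\big|\le\eta\}$ and
\[
\mathcal{G}:=\big\{\bx\in[-1,1]^9:\ p(\bx)\in\mathcal{A},\ |g(\bx)|\le\beta,\ |x^8|\le2\beta\eta^3\big\}.
\]
We show that $\mathcal{G}$ is forward invariant and that a trajectory with $p(\bx_0)\ne0$ enters it after a time that is bounded independently of the input.

Consider first $|p|\ge2$. Let $\tau(a):=(\tanh a)/a$, with $\tau(0):=1$. This function takes values in $(0,1]$ and decreases with $|a|$. We have $P(p)=Mp$, where
\[
M:=\frac23\sum_{j=1}^3\tau\big(\eta\langle\omega_j,p\rangle\big)\,\omega_j\langle\omega_j,\cdot\rangle
\]
is a symmetric operator on $\R^2$ that satisfies $0\le M\le I$ by \eqref{eq:frame}. Hence $|P(p)|^2\le\langle P(p),p\rangle$. The quotient $\langle P(p),p\rangle/|p|^2$ is nonincreasing along rays and equals $1-\eta^2+O(\eta^4)$ at $|p|=2$. It follows that $|P(p)|\le(1-\eta^2/2+O(\eta^4))|p|$. On the other hand, \eqref{eq:frame} shows that $|\langle\omega_j,p\rangle|\ge|p|/\sqrt2$ for some $j$, so that
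\[
|P(p)|\ge\frac{\langle P(p),p\rangle}{|p|}\ge\frac{\sqrt2}{3\eta}\tanh\frac{\eta|p|}{\sqrt2}\ge0.28\min\{|p|,1/\eta\}.
\]
As $|Q(p,z)|\le\min\{|p|,3/\eta\}$, we conclude that
\[
1/2\le|\Phi(p,z)|\le(1-\eta^2/8)|p|\qquad\text{for }|p|\ge2.
\]
A trajectory with $|p_0|>2$ therefore reaches $\{1/2\le|p|\le2\}$ in a time bounded in terms of $|p_0|$ and $\eta$.

Now let $0<r:=|p|\le2$ and $r':=|\Phi(p,z)|$. By \eqref{eq:normal},
\[
r'-1=(r-1)\Big(1-\frac{\eta^2}4r(1+r)\Big)+O(\eta^4r).
\]
Thus $|r'-1|\le\eta$ if $|r-1|\le\eta/2$, and $|r'-1|\le|r-1|-\eta^3r/16$ otherwise. In particular $\mathcal{A}$ is invariant. Outside $\mathcal{A}$ the distance $|r-1|$ decreases, so from the first step on the radius stays above $c:=\eta^3r_0/16$, where $r_0$ is its initial value. Each further step outside $\mathcal{A}$ then reduces $|r-1|$ by at least $\eta^3c/16$, which bounds the entrance time.

Finally, $g_t\in[1-\beta,1]$ for all $t\ge1$, and $|x^8_{t+1}|\le\lambda|x^8_t|+(1-\lambda)\beta\eta^3$ whenever $|g_t|\le\beta$. The assertions about $\mathcal{G}$ follow.

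\paragraph{Step 4: all trajectories wind at the same rate.}
Write $p=re^{i\theta}$ and lift $\Phi(\cdot,z)$ to the strip $\R\times[1-\eta,1+\eta]$, using the principal argument of $\Phi(p,z)/p$. By \eqref{eq:normal} the lift is
\begin{equation}
\label{eq:polar}
\theta'=\theta+\eta^3v(r\cos\theta,z)+O(\eta^4),\qquad r'=r+\frac{\eta^2}4r(1-r^2)+O(\eta^4),
\end{equation}
where the remainders have first derivatives $O(\eta^4)$. Its Jacobian is $\operatorname{diag}(1,1-\eta^2/2)+O(\eta^3)$, and hence maps the convex cone $\{(\alpha_1,\alpha_2):|\alpha_2|\le\alpha_1\}$ into itself. Integrating along segments, we see that the lift preserves the partial order
\[
(\theta,r)\preceq(\widetilde\theta,\widetilde r)\quad\Longleftrightarrow\quad\widetilde\theta-\theta\ge|\widetilde r-r|.
\]
It also commutes with the translation of $\theta$ by $2\pi$. Given two trajectories in $\mathcal{A}$ driven by the same input, choose their lifts so that $1\le\widetilde\theta_0-\theta_0<1+2\pi$. Then $(\theta_t,r_t)\preceq(\widetilde\theta_t,\widetilde r_t)\preceq(\theta_t+4\pi,r_t)$ holds at $t=0$, and so for all $t\ge0$. Therefore
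\begin{equation}
\label{eq:winding}
\big|(\widetilde\theta_t-\widetilde\theta_s)-(\theta_t-\theta_s)\big|\le4\pi\qquad\text{for all }0\le s\le t.
\end{equation}

We shall use this bound through a summation by parts. For any $\lambda\in(0,1)$ and $T\ge1$,
\begin{equation}
\label{eq:abel}
L(\theta):=\sum_{k=0}^{T-1}\lambda^k(\theta_{T-k}-\theta_{T-k-1})=\sum_{k=1}^T\mu_k(\theta_T-\theta_{T-k}),
\end{equation}
where $\mu_k:=\lambda^{k-1}-\lambda^k$ for $k<T$ and $\mu_T:=\lambda^{T-1}$. These weights are positive and satisfy
\begin{equation}
\label{eq:weights}
\sum_{k=1}^T\mu_k=1,\qquad\sum_{k=1}^Tk\mu_k=\frac{1-\lambda^T}{1-\lambda}.
\end{equation}

\paragraph{Step 5: the filter, and the proof of (i) and (iii).}
Let $T:=\lceil\eta^{-4}\log(1/\eta)\rceil$, so that $\lambda^T\le\eta$. Consider a trajectory $\bx_0,\ldots,\bx_{T+2}$ in $\mathcal{G}$ and put $q_t:=\eta^{-3}x^8_{t+1}$. For $t\ge1$, \eqref{eq:network} and \eqref{eq:polar} give
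\[
g_t=v(\re p_{t-1},z_t)+O(\eta)=\eta^{-3}(\theta_t-\theta_{t-1})+O(\eta).
\]
The argument of the eighth neuron is $O(\eta^3)$ and $|\tanh a-a|\le|a|^3$, so
\[
q_t=\lambda q_{t-1}+\eta^4g_t+O(\eta^6)=\lambda q_{t-1}+\eta(\theta_t-\theta_{t-1})+O(\eta^5).
\]
Iterating, and using $|q_0|\le2\beta$ and $\sum_{k\ge0}\lambda^k=\eta^{-4}$, we obtain
\begin{equation}
\label{eq:output}
q_T=\eta L(\theta)+O(\eta),\qquad y_{T+2}=\tanh\big(\log(1/\eta)\,(30q_T-1)\big).
\end{equation}
By \eqref{eq:winding}--\eqref{eq:weights}, the values of $L$ for two trajectories in $\mathcal{G}$ with the same input differ by at most $4\pi$. Their outputs thus satisfy
\begin{equation}
\label{eq:forget}
|y_{T+2}-\widetilde y_{T+2}|=O\big(\eta\log(1/\eta)\big).
\end{equation}

Take $\eta:=\epsilon^{6/5}$ and fix $\bx^*\in\mathcal{G}$. Define $H_U(\bz)$ as the final output of \eqref{eq:network} when it is started at $\bx^*$ and fed with $z_{-T-1},\ldots,z_0$. This functional is continuous and bounded by $1$. By Lemma \ref{lem:unroll} it is generated by a nilpotent ESN with $9(T+2)=O(\epsilon^{-24/5}\log(1/\epsilon))$ neurons, which proves (iii) for small $\epsilon$.

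If $p(\bx_0)\ne0$, Step 3 gives a time $t_0$, independent of the input, from which on the trajectory lies in $\mathcal{G}$. For $t\ge t_0+T+2$ we apply \eqref{eq:forget} to the states $\bx_{t-T-2}$ and $\bx^*$. This yields $e_t(\bx_0)=O(\eta\log(1/\eta))$, which is at most $\epsilon$ for small $\epsilon$, and proves (i).

\paragraph{Step 6: proof of (ii).}
Let $w$ be $u(\xi)$ or $u(\xi)u(-\xi)$, let $\ell\le2m$ be its length, and consider the trajectory that defines $H_U(w^\infty)$. Any $\ell$ consecutive inputs form a cyclic permutation of $w$, and during the $\ell$ steps after time $t$ we have $r\cos\theta=\cos\theta_t+O(\eta)$. By \eqref{eq:polar},
\begin{equation}
\label{eq:average}
\theta_{t+\ell}-\theta_t=\ell\eta^3\big(\overline v_w(\cos\theta_t)+O(\eta)\big),\qquad0\le t\le T-\ell.
\end{equation}
Fewer than $\ell$ steps change $\theta$ by at most $1$.

Let $w=u(\xi)$. The function $\overline v_w$ is $\beta R$-Lipschitz. By \eqref{eq:speeds} there are an angle $\theta^*$ and a number $\alpha>0$, the latter depending only on $n$, such that $\overline v_w(\cos\theta)\le-1/8$ for $|\theta-\theta^*|\le\alpha$. The increments \eqref{eq:average} are smaller than $\alpha$, and they are negative when $\theta_t$ is within $\alpha$ of $\theta^*+2\pi\mathbb{Z}$. So, for every integer $j$, $\theta_t\le\theta^*+2\pi j$ implies $\theta_{t+\ell}\le\theta^*+2\pi j$. Hence $\theta_T-\theta_{T-k}\le2\pi+1$ for $1\le k\le T$, and \eqref{eq:abel}--\eqref{eq:output} give $30q_T-1\le-1+O(\eta)\le-1/2$.

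Let $w=u(\xi)u(-\xi)$. Now \eqref{eq:speeds} and \eqref{eq:average} give $\theta_T-\theta_{T-k}\ge k\eta^3/15-1$ for $1\le k\le T$. By \eqref{eq:abel}--\eqref{eq:output} we have $q_T\ge(1-\lambda^T)/15-O(\eta)$, and so $30q_T-1\ge1/2$.

Since $\tanh(\frac12\log(1/\eta))=(1-\eta)/(1+\eta)\ge1-\epsilon$ for small $\epsilon$, condition \eqref{eq:gap} holds with $\delta=1-\epsilon$. Lemma \ref{lem:splice} yields (ii).\quad$\blacksquare$

\section{The extent of the gap}
\label{sec:extent}

The filter in Theorem \ref{thm:main} depends on $n$ and $\epsilon$. The gap also occurs for one fixed filter, at all accuracies simultaneously.

\begin{theorem}[Polynomial versus arbitrarily slow approximation]
\label{thm:rates}
Let $d=1$ and let $\varphi:(0,1)\to(0,\infty)$ be any nonincreasing function. There is a fading memory filter $U$ such that, for every $0<\epsilon\le1/12$:
\begin{enumerate}
\item[{\rm(i)}] an ESN with at most $2\epsilon^{-5}$ neurons tracks $U$ within $\epsilon$ from Lebesgue almost every initial state;
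\item[{\rm(ii)}] every system $\Sigma$ with $E(\Sigma,U)\le\epsilon$ that has the ESP or a convex state space has dimension larger than $\varphi(\epsilon)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.\ }
We choose filters $U_k$, $k\ge1$, recursively from Theorem \ref{thm:main}, with parameters $n_k$ and $\epsilon_k$. Let $N_k\le\epsilon_k^{-5}$ be the size of the nilpotent network that generates $U_k$. We require that
\[
n_k\ge\varphi(4^{-k-1}/3)+\sum_{j<k}N_j,\qquad\epsilon_k\le\epsilon_0(n_k),\qquad\epsilon_1\le1/4,\qquad\epsilon_{k+1}\le\epsilon_k/2.
\]
The series $U:=\sum_{k\ge1}4^{-k}U_k$ converges uniformly, so $U$ has fading memory. Its tail after $k$ terms has norm at most $4^{-k}/3$.

(i) Let $k$ be minimal with $4^{-k}\le\epsilon$. For each $j\le k$, take the nine-neuron network for $U_j$ if $\epsilon_j\le\epsilon$, and the nilpotent one otherwise. Run these networks in parallel, with readout weights $4^{-j}$. The resulting ESN tracks $U$ within $2\epsilon/3$ from every state outside a finite union of proper subspaces. Its size is at most
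\[
9k+\sum_{j:\,\epsilon_j>\epsilon}\epsilon_j^{-5}\le\frac9\epsilon+\frac{32}{31}\epsilon^{-5}\le2\epsilon^{-5}.
\]

(ii) Choose $k\ge1$ with $4^{-k-1}/3<\epsilon\le4^{-k}/3$, and suppose that $\Sigma$ has dimension at most $\varphi(\epsilon)$. Run $\Sigma$ in parallel with the nilpotent networks for $U_1,\ldots,U_{k-1}$. If $y$ and $y^{(j)}$ are the respective outputs, use the readout $4^k(y-\sum_{j<k}4^{-j}y^{(j)})$. The new system $\Sigma'$ has dimension at most $n_k$ and inherits the ESP or the convexity from $\Sigma$. It satisfies $E(\Sigma',U_k)\le4^k\epsilon+1/3\le2/3<1-\epsilon_k$, which contradicts Theorem \ref{thm:main}(ii).\quad$\blacksquare$

\medskip

The last theorem shows that the cost is controlled by the washout time. For general systems, the use of one block of state variables per time lag, as in \cite{GO}, is optimal up to a constant. The unbounded gap also requires a positive tolerance: if nine neurons reproduce a filter with vanishing error, then dimension nineteen suffices with the ESP.

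\begin{theorem}[Worst-case cost of the echo state property]
\label{thm:sharp}
\mbox{}
\begin{enumerate}
\item[{\rm(i)}] If a system of dimension $N$ tracks a filter $U$ within $\epsilon$ from some state with washout time $T$, then some system $\Sigma$ of dimension $NT$ has the ESP and satisfies $\vertiii{U-U_\Sigma}_\infty\le\epsilon$.
\item[{\rm(ii)}] For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all $N\ge3$ and $T\ge1/c$, there are $d$ and a fading memory filter $U$ with $\vertiii{U}_\infty\le1$ for which the following holds. A system of dimension $N$ tracks $U$ within $\epsilon$ from each of its states with washout time $T$, while every system $\Sigma$ with the ESP and $\vertiii{U-U_\Sigma}_\infty<1$ has dimension at least $cNT$.
\item[{\rm(iii)}] Let $U$ have fading memory, and let $(X,F,h)$ be a system of dimension $N$ in which $h$ and all the maps $F(\cdot,z)$ are Lipschitz. If $e_t(\bx)\to0$ for some $\bx\in X$, then $U=U_\Sigma$ for a system $\Sigma$ of dimension $2N+1$ that has the ESP.
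\end{enumerate}
\end{theorem}

\noindent{\bf Proof.\ }
Part (i) is Lemma \ref{lem:unroll}.

(ii) Set
\[
\gamma:=\frac{\epsilon}{32},\quad c:=\frac{\gamma}{20\log(1/\gamma)},\quad n:=\lfloor10cT\rfloor,\quad\lambda:=1-\frac{\gamma}{2n},\quad d:=n\lfloor N/3\rfloor.
\]
Then $\lambda^T\le\gamma$ and $d\ge cNT$. For $a\in[-1,1]^n$, let $v(\cdot,a)$ now denote the $2n$-periodic function on $\R$ that is affine between consecutive integers and satisfies
\[
v(2j,a)=\frac{1-a_j}2,\qquad v(2j+1,a)=\frac{1+a_j}2,\qquad j=1,\ldots,n.
\]
It is $1$-Lipschitz with values in $[0,1]$, and $v(\cdot,a)+v(\cdot,-a)=1$. On the cylinder $(\R/2n\mathbb{Z})\times[0,1]\subset\R^3$, with input $a(t)\in[-1,1]^n$, consider
\[
\theta_t=\theta_{t-1}+v(\theta_{t-1},a(t)),\qquad q_t=\lambda q_{t-1}+(1-\lambda)v(\theta_{t-1},a(t)).
\]
Lifting $\theta$ to $\R$, we have $q_T=\lambda^Tq_0+(1-\lambda)L(\theta)$, with $L$ as in \eqref{eq:abel}. The maps $\theta\mapsto\theta+v(\theta,a)$ are nondecreasing and commute with the translation by $2n$. Together with \eqref{eq:abel} and \eqref{eq:weights}, these facts give three estimates.
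\begin{itemize}
\item Two trajectories with the same input preserve the inequalities $\theta_t\le\widetilde\theta_t\le\theta_t+2n$. Hence $|q_T-\widetilde q_T|\le\lambda^T+2n(1-\lambda)\le2\gamma$.
\item For a constant input $a\in\mathbb{S}^{n-1}$, the function $v(\cdot,a)$ has a zero in each period, which the trajectory cannot cross. Hence $q_T\le2\gamma\le1/16$.
\item Let the input alternate between any $a\in[-1,1]^n$ and $-a$. A step of size $s$ is followed by one of size at least $\max\{0,1-2s\}$, so two consecutive steps advance $\theta$ by at least $1/2$. Hence $\theta_T-\theta_{T-k}\ge(k-1)/4$ and $q_T\ge1/4-\gamma\ge3/16$.
\end{itemize}
Take $\lfloor N/3\rfloor$ copies of this system, each one driven by its own block of $n$ of the $d$ input coordinates. Let the output be $16\min_jq^{(j)}-2$, truncated to $[-1,1]$, where $j$ runs over the copies. Define $H_U(\bz)$ as the output obtained by feeding $z_{-T+1},\ldots,z_0$ to a fixed initial state. The first estimate shows that the system tracks $U$ within $32\gamma=\epsilon$ from every state, with washout time $T$. Each $\xi\in\mathbb{S}^{d-1}$ has a block in $\mathbb{S}^{n-1}$. The other two estimates therefore give \eqref{eq:gap}, with $\delta=1$, for the one-letter words $u(\xi):=\xi$. By Lemma \ref{lem:splice}, a system with the ESP and error less than $1$ has dimension at least $d$.

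(iii) We use the canonical (Nerode) realization, as in \cite{Canon}, and bound its dimension. Let $w_0,w_1,\ldots$ be a list of words that contains a dense subset of each $Z^\ell$, with $w_0$ the empty word. Choose $c_j>0$ such that $\sum_jc_j^2\big(1+\operatorname{Lip}(h\circ F_{w_j})^2\big)<\infty$. Define a continuous map $\Gamma:K\to\ell^2$ and a Lipschitz map $\Theta:X\to\ell^2$ by
\[
\Gamma(\bz):=\big(c_jH_U(\bz w_j)\big)_{j\ge0},\qquad\Theta(\bx'):=\big(c_jh(F_{w_j}(\bx'))\big)_{j\ge0}.
\]
If $\bx'$ is a limit point of $F_{(z_{-t+1},\ldots,z_0)}(\bx)$ as $t\to\infty$, then $e_t(\bx)\to0$ implies $\Gamma(\bz)=\Theta(\bx')$. The compact set $Y:=\Gamma(K)$ is thus contained in $\Theta(X)$ and has Hausdorff dimension at most $N$. The topological dimension of a compact metric space does not exceed its Hausdorff dimension, and a compact metric space of topological dimension at most $N$ embeds in $\R^{2N+1}$ \cite[Chapters V and VII]{HW}. We may therefore regard $Y$ as a subset of $\R^{2N+1}$.

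By continuity, $\Gamma(\bz)=\Gamma(\bz')$ if and only if $H_U(\bz w)=H_U(\bz'w)$ for all words $w$. So $\widetilde F(\Gamma(\bz),a):=\Gamma(\bz a)$ is well defined on $Y\times Z$. It is continuous because $\Gamma\times\mathrm{id}$ is a continuous surjection of compact metric spaces, and hence a quotient map. The sequence $\Gamma(\ldots,z_{t-1},z_t)$, $t\le0$, is a solution for $\bz$. The value at time $t$ of any solution has, for every $k$, the form $\Gamma(\bz^{(k)}z_{t-k}\cdots z_t)$ with $\bz^{(k)}\in K$. Letting $k\to\infty$ shows that it equals $\Gamma(\ldots,z_{t-1},z_t)$. This proves the ESP, and the readout $\Gamma(\bz)\mapsto c_0^{-1}\Gamma(\bz)_0=H_U(\bz)$ produces $U$.\quad$\blacksquare$

\medskip

Like the theorem of \cite{GO}, these results concern the worst case over the inputs and networks with designed weights. The weights in \eqref{eq:network} depend on $n$ and $\epsilon$, and the washout time also depends on the initial state. The matching bound in Theorem \ref{thm:sharp}(ii) uses general state maps and inputs of growing dimension. We have not determined the optimal dependence on $T$ for ESNs with scalar inputs.

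\end{document}
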